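# Exponential Lower Bounds for Affine Scaling and Reflective Newton Methods on Bound-Constrained Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dikin's ellipsoid method and the reflective Newton methods of Coleman and Li keep their iterates interior without a barrier parameter. We show that, in exact arithmetic, neither is polynomial on strictly convex quadratic problems with bounds.

If its radii lie in a fixed compact subinterval of $(0,1)$, Dikin's method started at the *center* of the unit cube can stay a constant distance from the solution for $2^{\Omega(n^{1/15})}$ iterations, on data of polynomial bit length. If one coordinate of the starting point is moved, the bound becomes $2^{(n-2)/4}$ and also holds for arbitrarily small radii. In contrast, suitably short steps from the center reach relative accuracy $\epsilon$ in $O(n\log^2(1/\epsilon))$ iterations.

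The trust region reflective method and its subspace version, with exact Newton steps, one reflection, and the published radius rule, can need a number of iterations exponential in the input length on five-variable problems with condition number below 7. A search along the whole reflective path removes this failure. It needs $O(\kappa^2\log(1/\epsilon))$ iterations on strongly convex problems with condition number $\kappa$, regardless of dimension, starting point, and degeneracy. With exact line search, four-variable problems can still require $\Omega(\kappa)$ iterations.

**Key words.** affine scaling, interior method, trust region method, reflection, bound-constrained problem, iteration complexity

**AMS subject classifications.** 65K05, 90C20, 90C51, 90C60

## 1. Introduction

Branch, Coleman, and Li [1], building on [2, 3, 4], developed the subspace trust region interior reflective (STIR) method for

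$$\min\{f(x):\ l\le x\le u\},\qquad x\in\mathbb R^n, \tag{1.1}$$

where $l<u$ and some bounds may be infinite. STIR and its full-space version TIR belong to the affine scaling family that began with Dikin [5]. Such methods rescale the variables by their distances to the bounds and then decrease $f$ itself. They have no barrier term and take no centering steps. The experiments in [1] compare the Coleman–Li scaling with Dikin's, show a large benefit from reflection, and mostly report iteration counts that depend little on the dimension or the starting point.

We ask whether these methods are efficient on all convex quadratic problems, a class that is solvable in polynomial time [8]. Convergence is known for both families [2, 6, 7].

The question of polynomiality is an old one for affine scaling. Megiddo and Shub [9] showed that its trajectories for linear programming can pass near every vertex of a Klee–Minty cube [10], in the limit where the starting point tends to the boundary. Mascarenhas [11] showed that a long-step version can fail when its step fraction is very close to one. The exponential examples for logarithmic barrier methods in [12] have coefficients of exponential bit length. On the positive side, a *primal-dual* affine scaling method with short steps is polynomial [13].

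For the Coleman–Li family there is a refined local theory [14]. Related interior methods have bounds polynomial in $1/\epsilon$ for approximate stationarity [15, 16]. We know of no earlier lower bound, superpolynomial in the input length, for Dikin's ellipsoid method or for the reflective methods. We also know of no global linear rate for the reflective methods that is uniform in the starting point.

Our main result is such a lower bound for Dikin's method, started at the center of a cube. It is caused by the finite length of the steps, since sufficiently short steps from the same point are polynomial. We then determine what reflection contributes. Any fixed number of reflections per iteration can be exponentially slow on well-conditioned problems. The complete reflective path gives a dimension-free linear rate, but it does not give a polynomial method.

Three ingredients are borrowed. Reciprocal distances are the Legendre coordinates of Bayer and Lagarias [18]. Rapidly decreasing weights, which make a sum of squares behave like a circuit, are used as in Fearnley, Goldberg, Hollender, and Savani [17], who credit the device to Krentel. The short-step bound uses the three-point identity of Chen and Teboulle [19].

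Section 2 describes the methods. Section 3 treats Dikin's method. Sections 4 and 5 treat a bounded and an unbounded number of reflections, and section 6 lists what remains open. The main lower bound is proved in the two appendices.

## 2. The methods

We write $g=\nabla f$ and $H=\nabla^2 f$. Iterates carry superscripts, $x^+$ denotes the successor of $x$, and $x^*$ is a solution with value $f^*$. All arithmetic is exact.

**Dikin's method.** On a bounded box let $d_i(x)=\min(x_i-l_i,\,u_i-x_i)$. Given a radius $\beta_k\in(0,1)$, the method takes

$$x^k=\operatorname{argmin}\Big\{f(y):\ \sum_i\frac{(y_i-x_i^{k-1})^2}{d_i(x^{k-1})^2}\le\beta_k^2\Big\}. \tag{2.1}$$

The values $f(x^k)$ are nonincreasing, and the method commutes with affine changes of the individual coordinates. Unless $g(x^k)=0$, the constraint in (2.1) is active and there is an $h_k\in(0,\infty)$ with

$$\frac{x_i^k-x_i^{k-1}}{d_i(x^{k-1})^2}=-h_k\,g_i(x^k)\qquad\text{for all }i. \tag{2.2}$$

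If $l_i=0$ and $x_i^{k-1}$ lies in the lower half of its interval, this reads

$$\frac1{x_i^k}-\frac1{x_i^{k-1}}=\theta\,h_k\,g_i(x^k),\qquad \theta=\frac{x_i^{k-1}}{x_i^k}. \tag{2.3}$$

**The reflective methods.** Associate with $x_i$ its upper bound if $g_i<0$, and its lower bound otherwise. If that bound is finite, let $v_i$ be the distance to it and put $C_{ii}=|g_i|/v_i$. If it is infinite, put $v_i=1$ and $C_{ii}=0$. With $V=\operatorname{diag}(v)$ and $C$ diagonal, the model and the Newton step are

$$\psi(s)=g^Ts+\tfrac12s^T(H+C)s,\qquad p=-(H+C)^{-1}g. \tag{2.4}$$

The *reflective path* is $x(t)=R(x+tp)$, $t\ge0$, where $R$ folds each coordinate into its interval by reflection at the bounds. The *Cauchy direction* is $-Vg$.

TIR minimizes $\psi$ subject to $\|V^{-1/2}s\|\le\Delta_k$. For strictly convex $f$, STIR with exact Newton steps does the same on $\operatorname{span}\{Vg,p\}$. Both obtain $p$ whenever $\|V^{-1/2}p\|\le\Delta_k$. They then choose the best of three candidates: along $p$, along $p$ reflected at the first bound it meets, and along $-Vg$. A step that ends on the boundary is shortened.

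For quadratic $f$ the acceptance ratio in [1] equals one, so the rule in [1, Fig. 5] never decreases the radius. If $u_i-l_i=\infty$ for all $i$, as in our examples, that rule starts from $\Delta_0=\min(0.1\|g(x^0)\|,\sqrt{1000n})$. Therefore

$$\|g(x^0)\|\ge20\quad\Longrightarrow\quad\Delta_k\ge2\ \text{ for all }k. \tag{2.5}$$

## 3. The complexity of Dikin's method

**Theorem 1.** *Fix $0<\beta_0\le\beta_1<1$. For every sufficiently large $m$, and in each setting below, there is a strictly convex quadratic on $[0,1]^n$, with rational coefficients of $O(m^3)$ bits, for which (2.1) satisfies*

$$\|x^k-x^*\|_\infty>10^{-3}\qquad\text{for all }k\le2^m .$$

*(a) $n=O(m^{15})$, $x^0$ is the center of the cube, and the radii are any sequence in $[\beta_0,\beta_1]$.*

*(b) $n=4m+2$, $x^0$ differs from the center in one coordinate, which has $O(m^3)$ bits, and the radii are any sequence in $(0,\beta_1]$.*

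The proof is in the appendices. It rests on two mechanisms.

The first is memory. Regard $h_k$ as elapsed time. By (2.3), $1/x_i$ integrates the gradient, up to bounded factors. A variable pressed against its bound with force $\rho$ for time $T$ therefore needs time about $\rho T$ to leave under a unit force. Once it reaches an interior equilibrium, it forgets its history. Four variables with increasing values of $\rho$ leave one after another, and their alternating sum turns one input pulse into two output pulses. A cascade of $m$ such stages produces $2^m$ pulses.

The cascade must be driven by a variable that is exponentially close to its bound, and the center provides none. The second mechanism creates one. In the identity

$$\frac1{z^+}-\frac1z=-\frac{z^+-z}{z^2}+\frac{(z^+-z)^2}{z^2z^+}, \tag{3.1}$$

the last term is a discretization error of fixed sign. We lead the iterates along a convex polygon. At each corner this error multiplies the sum of the reciprocal slacks by a constant greater than one.

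The next result shows that part (a) needs the lower bound on the radii. Its iteration count has the same order as the primal-dual bound in [13].

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $f$ be convex and differentiable on $[0,1]^n$, let $0<\epsilon<1/2$, and put $\bar k=\lceil c_0n\log^2(1/\epsilon)\rceil$. Started at the center with the constant radius $\beta=\bar k^{-1/2}$, method (2.1) satisfies $f(x^{\bar k})-f^*\le2\epsilon\,(f(x^0)-f^*)$.*

*Proof.* Put $y=(1-\epsilon)x^*+\epsilon x^0$ and $F_k=f(x^k)-f(y)$. By convexity it suffices to show $F_{\bar k}\le\epsilon F_0$. We may assume that $F_k>0$ throughout, so (2.2) applies.

With $d=\min(t,1-t)$, let $\phi(t)=2d-1-\log(2d)$, so that $\phi''=d^{-2}$. Define

$$\Psi_k=\sum_i\big[\phi(y_i)-\phi(x_i^k)-\phi'(x_i^k)(y_i-x_i^k)\big].$$

Then $\Psi_0\le n\log(1/\epsilon)$. Since $d$ is 1-Lipschitz, the $i$th term is at least $r-\log(1+r)\ge(r-1)/2$, where $r=|y_i-x_i^k|/d_i(x^k)$. Hence $|x_i^{k+1}-y_i|\le2(\Psi_k+1)\,d_i(x^k)$.

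Let $w_i=(x_i^{k+1}-x_i^k)/d_i(x^k)$. For $\beta\le1/2$, equation (2.2) gives

$$\big|\phi'(x_i^{k+1})-\phi'(x_i^k)+h_{k+1}g_i(x^{k+1})\big|\le6w_i^2/d_i(x^k).$$

The three-point identity and convexity of $f$ now yield

$$\Psi_{k+1}-\Psi_k\le\sum_i\big(\phi'(x_i^{k+1})-\phi'(x_i^k)\big)(x_i^{k+1}-y_i)\le-h_{k+1}F_{k+1}+12\beta^2(\Psi_k+1).$$

Thus $\sum_{k\le\bar k}h_kF_k\le e^{12}(\Psi_0+1)$. Convexity and (2.2) also give $F_{k-1}-F_k\ge\beta^2/h_k$. The average of $F_k/(F_{k-1}-F_k)$ over the $\bar k$ steps is therefore $O(n\log(1/\epsilon))$. At least half of the steps divide $F$ by $1+\Omega(1/(n\log(1/\epsilon)))$, which proves the claim for large $c_0$. □

## 4. A bounded number of reflections

The Coleman–Li scaling has no such memory, because it releases a variable as soon as the gradient points away from the bound. However, the Newton step may then push that variable back into the bound.

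Call $x^+$ an *$r$-reflection step* if, for some $t\ge0$, we have $x_i^+=x_i+tp_i$ except for at most $r$ variables that have a finite bound, and these satisfy $|x_i^+-x_i|\le t|p_i|$. Call $x^+=x-\alpha Vg$, $\alpha\ge0$, a *Cauchy step*. Shortened steps are included in both definitions.

**Theorem 3.** *For every integer $r\ge0$ there is a family of strictly convex quadratic problems in $2r+3$ variables, differing only in one linear coefficient $G\ge20$, and a common starting point, with the following properties. The Hessian has condition number below 7, and the solution is nondegenerate. Every strictly feasible sequence of Cauchy steps and $r$-reflection steps, with arbitrary step lengths, satisfies*

$$\|x^k-x^*\|_\infty\ge\tfrac12\qquad\text{for all }k\le\frac{G}{32(2r+1)}.$$

*For $r=1$ this applies to TIR and STIR with exact Newton steps and the radius rule of [1, Fig. 5].*

*Proof.* Let $m=2r+1$ and $b=\lceil\sqrt m\rceil$. For $y\in\mathbb R^m_+$, $z\in\mathbb R$, and $s\ge0$, define

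$$f=\frac12\sum_{i=1}^m\Big(y_i+\frac{2z-1}{2b}\Big)^2+\frac12(z-1)^2+\frac12s^2+Gs .$$

The Hessian is $(I+E)^T(I+E)$, where $E$ has rank one, $E^2=0$, and $\|E\|\le1$. Its condition number is at most $((1+\sqrt5)/2)^4<7$. The solution has $y=0$, $s=0$, and $z\in[3/4,1)$, with positive multipliers.

Put $\eta_i=2by_i$ and $S=\sum_i\eta_i$. Start at $\eta_i=1/(16m)$, $z=0$, $s=1$. Consider a step from a point where

$$z\ge0,\qquad z+2S\le\tfrac14,\qquad\log s+2S\le\tfrac14. \tag{4.1}$$

There $-1/(2b)\le\partial f/\partial y_i<0$ and $-3/2\le\partial f/\partial z<0$. Hence $v=1$ and $C=0$ in the $y$ and $z$ coordinates.

A feasible Cauchy step has $\alpha<1/G$, because $s^+=s(1-\alpha(G+s))$. It decreases $s$, raises each $\eta_i$ by at most $\alpha$, and raises $z$ by at most $3\alpha/2$. Each of the two sums in (4.1) grows by at most $4m/G$.

The Newton step has components $-(1+\eta_i)$ in $\eta_i$ and $1-z$ in $z$, and it satisfies $|p_s|\le s$. In an $r$-reflection step at least $r+1$ of the $\eta_i$ follow it, so

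$$S^+\le S-(r+1)t+(r+S)t\le S-t/2.$$

Both $z$ and $\log s$ grow by at most $t$, so neither sum in (4.1) increases.

The two sums start at $1/8$, and $z$ never decreases. Thus (4.1) holds for $k\le G/(32m)$, and then $z\le1/4$.

Finally, (4.1) implies $\|V^{-1/2}p\|^2\le\frac14(9/8)^2+1+s<4$. By (2.5), both trust region methods obtain the Newton step. □

The input length is $O(\log G)$ for fixed $r$, so the bound is exponential in it.

## 5. The complete reflective path

**Theorem 4.** *Let $f$ be twice continuously differentiable with $\mu I\preceq H\preceq LI$ on the feasible region, where $\mu>0$, and put $\kappa=L/\mu$. Start at any strictly feasible point. Let each $x^+$ be strictly feasible and achieve at least half of the largest decrease of $f$ on $\{x(t):0\le t\le1\}$. Then*

$$f(x^k)-f^*\le\Big(1-\frac1{2\kappa(\kappa+2)}\Big)^k\,(f(x^0)-f^*).$$

Such an $x^+$ always exists: take the midpoint of $x$ and the best point on the path.

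*Proof.* Let $\nu=-g^Tp=p^T(H+C)p$. Folding is 1-Lipschitz, so $|x_i(t)-x_i|\le t|p_i|$. We claim that

$$g_i\,(x_i(t)-x_i)\le tg_ip_i+\tfrac12t^2C_{ii}p_i^2. \tag{5.1}$$

This is immediate if $g_ip_i\ge0$ or if coordinate $i$ has not been reflected. By symmetry, the remaining case is $g_i>0$, $p_i<0$, and $t|p_i|>v_i=x_i-l_i$. Then $x_i(t)-x_i\le t|p_i|-2v_i$. The left side of (5.1) exceeds $tg_ip_i$ by at most

$$2g_i(t|p_i|-v_i)\le\frac{g_it^2p_i^2}{2v_i},$$

which proves the claim. It follows that

$$f(x(t))\le f(x)-t\nu+\tfrac12t^2\big(p^TCp+L\|p\|^2\big)\le f(x)-t\nu+\tfrac12\kappa t^2\nu .$$

Taking $t=1/\kappa$ gives $f(x)-f(x^+)\ge\nu/(4\kappa)$.

Now minimize the strong convexity lower bound for $f$ over the box, one coordinate at a time. This gives

$$f(x)-f^*\le\sum_i\frac{g_i^2}{\max(2\mu,C_{ii})}\le\Big(1+\frac\kappa2\Big)\sum_i\frac{g_i^2}{L+C_{ii}}\le\Big(1+\frac\kappa2\Big)\nu .$$

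Combining the last two estimates proves the theorem. □

On the problems of Theorem 3, the complete path therefore needs $O(\log(G/\epsilon))$ iterations, while a fixed number of reflections needs $\Omega(G)$. The next result shows that the dependence on $\kappa$ cannot be made logarithmic.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For large $N$, consider*

$$f=\frac N2(x_1-x_2+x_3)^2+\frac12\|x\|^2+\frac{x_1+x_2}4-x_4,\qquad x_1,x_2\ge0,$$

*which has $\kappa=3N+1$ and a nondegenerate solution. Start at $x^0=(1/N,1/N,1/N,0)$. At each iteration minimize $f$ or $\psi$ exactly along the reflective path, allowing any positive number of reflections, and optionally take the Cauchy step if it is better. Then*

$$f(x^k)-f^*\ge\tfrac15\,(f(x^0)-f^*)\qquad\text{for all }k\le c\kappa .$$

*TIR and STIR, with exact Newton steps and the radius rule of [1, Fig. 5], produce such iterates when applied to $20f$.*

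*Proof.* Let $a=(1,-1,1,0)^T$ and $Y=Na^Tx$. Then $x^*=(0,0,0,1)$ and

$$g=\big(Y+x_1+\tfrac14,\ -Y+x_2+\tfrac14,\ Y+x_3,\ x_4-1\big).$$

We show that, while $0\le x_4\le1/2$, every iteration preserves

$$0<x_1,x_2\le5/N,\qquad\tfrac12\le|Y|\le5, \tag{5.2}$$

and increases $x_4$ by $O(1/N)$. This suffices, because the initial error is $1/2+O(1/N)$ and the error is at least $1/8$ when $x_4\le1/2$. All $O(\cdot)$ terms are uniform over these points. By the symmetry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$, we may assume $Y>0$.

*The Newton step.* We have $x_3=O(1/N)$, $g_1\ge3/4$, and $g_2<0$. The only nonzero entry of $C$ is $C_{11}=g_1/x_1$. With $Y'=Y+Na^Tp$, the Newton equations are

$$p_1=-\frac{x_1(Y'+x_1+\frac14)}{x_1+g_1},\quad p_2=Y'-x_2-\tfrac14,\quad p_3=-Y'-x_3,\quad p_4=1-x_4 .$$

Substitution into $a^Tp=(Y'-Y)/N$ gives $Y'=1/8+O(1/N)$. Hence $-x_1<p_1<0$, and $p_2$ and $p_3$ both equal $-1/8+O(1/N)$. Moreover,

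$$\nu=-g^Tp=(1-x_4)^2+\tfrac1{32}+O(1/N),\qquad\|V^{-1/2}p\|<2 .$$

*The path.* The second coordinate is reflected at $t_1=x_2/|p_2|=O(1/N)$. For $t\le1$ we have $x(t)=x+tp+be_2$, where $b=2|p_2|\max(t-t_1,0)$. Thus

$$\psi(x(t)-x)=-\nu t+\tfrac12\nu t^2+(1-t)bg_2+\tfrac12(N+1)b^2 . \tag{5.3}$$

The change in $f$ differs from (5.3) by $\frac12C_{11}p_1^2t^2=O(t^2/N)$. For $t\ge1$ we have $|a^T(x(t)-x)|\ge t/5$, so both functions exceed their values at $t=0$.

Both functions decrease on $[0,t_1]$ and are convex quadratics on $[t_1,1]$. Their minimizers therefore have $t=O(1/N)$ and

$$Nb=4\nu+Y-\tfrac14+O(1/N).$$

The decrease is at least $(Nb)^2/(2N)-O(N^{-2})$. The new point has

$$0<x_1^+<x_1,\qquad x_2^+=b/2,\qquad Y^+=\tfrac14-4\nu+O(1/N).$$

Up to $O(1/N)$ we have $9/32\le\nu\le33/32$. So (5.2) is preserved, and $0\le x_4^+-x_4\le t$.

*The Cauchy step.* Its direction is $(0,\,Y-\frac14,\,-Y,\,1-x_4)+O(1/N)$. Its decrease is at most

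$$\frac1{2N}\Big(Y-\frac18+\frac{\nu}{2Y-1/4}\Big)^2+O(N^{-2}).$$

The expression in parentheses is at most $Y-\frac18+\frac43\nu$, which is less than $Nb-\frac12$. Hence the Cauchy step is never selected.

Multiplying $f$ by 20 changes none of the candidates and makes (2.5) applicable. □

## 6. Conclusion

The two scalings fail for different reasons. Dikin's scaling ignores the sign of the gradient, so the distances to the bounds store the history of the iteration, and this memory can drive an exponential counter. The Coleman–Li scaling trusts the current sign, so a bound that it disregards can block the Newton step repeatedly. Folding every coordinate, rather than only the first, gives a global rate that does not depend on dimension, starting point, or degeneracy.

Three questions remain open. Theorem 1 uses curvature to reset the counter, so it does not settle affine scaling for linear programming. It also concerns radii below one, and does not cover the reflective variant with Dikin's scaling tested in [1, Table 2]. Finally, Theorems 4 and 5 leave the exponent of $\kappa$ between one and two.

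## Appendix A. The counter

Let $m\ge2$, and fix an integer $B\ge\max(2,1/(1-\beta_1))$. For a variable with lower bound zero, successive values have ratio in $[1/B,2]$. In particular, $\theta\in[1/B,B]$ in (2.3). Define

$$A=5B^2,\qquad K=2A^2,\qquad\delta=K^{-16m^2},\qquad M_j=20\cdot5^j,\qquad M=M_m .$$

There are three kinds of variables:

- A *timer* $z\in[0,36]$, at level 0.
- Variables $x_{j,i}\in[0,2M_j]$ at level $j$, for $1\le j\le m$ and $1\le i\le4$, with parameters $\rho_{j,i}=K^{i-4j-2}$.
- A *guard* $x_{1,0}\in[0,2M_1]$ at level 1, with $\rho_{1,0}=1$.

Put $\sigma_1=z$ and $\sigma_{j+1}=x_{j,1}-x_{j,2}+x_{j,3}-x_{j,4}$. Define

$$q=\tfrac12(z-1)^2+\tfrac12\sum_{j,i}\delta^{2j}r_{j,i}^2,\qquad r_{j,i}=x_{j,i}+\rho_{j,i}-(1+\rho_{j,i})\sigma_j, \tag{A.1}$$

where the sum includes the guard. The residuals form a triangular system, so $q$ is strictly convex. On the box $|r_{j,i}|\le4M$, and

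$$\frac{\partial q}{\partial z}=z-1+\varphi_0,\qquad\delta^{-2j}\frac{\partial q}{\partial x_{j,i}}=r_{j,i}+\varphi_{j,i},\qquad|\varphi|\le40M\delta^2\le\delta . \tag{A.2}$$

For the guard, $\varphi_{1,0}=0$.

The zero of $q$ has $x_{2,i}=-\rho_{2,i}$ and is infeasible. Setting levels 0 and 1 to one and all other levels to zero gives a feasible point with $q\le2m\delta^4$. Also,

$$q\le2m\delta^4\quad\Longrightarrow\quad|z-1|\le0.01\ \text{ and }\ |x_{1,0}-1|\le0.01 . \tag{A.3}$$

**Lemma 6.** *Let $f=f_0+\varepsilon q$ be a strictly convex quadratic whose unconstrained minimizer is infeasible, where $\varepsilon>0$ and $f_0$ does not involve the $x_{j,i}$. Apply (2.1) with radii at most $\beta_1$, starting with $x_{j,i}=M_j$. Fix $k_0\ge0$ and put $\omega=1/z^{k_0}$. Let $N+1$ be the first index after $k_0$ at which both $|z-1|<1/2$ and $|x_{1,0}-1|<1/2$. Assume that*

$$\omega\ge\delta^{-2m-2},\qquad\varepsilon\sum_{k\le k_0}h_k\le\delta^2\omega, \tag{A.4}$$

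*and that for $k_0<k\le N$,*

$$-\frac{z^k-z^{k-1}}{(z^{k-1})^2}=\varepsilon h_k\frac{\partial q}{\partial z}(x^k)+\pi_k,\qquad\sum_{k_0<k\le N}|\pi_k|\le\delta\omega . \tag{A.5}$$

*Then $N-k_0\ge2^m$.*

*Proof.* **Step 1: depths.** By (2.2), each new value of $x_{j,i}$ lies between its old value and the new value of $(1+\rho_{j,i})\sigma_j-\rho_{j,i}-\varphi_{j,i}$. The latter is at most 73 for $j=1$. For $j>1$ it is at most $4M_{j-1}+1$, provided level $j-1$ is at most $M_{j-1}$. By induction on $k$ and $j$, we always have $x_{j,i}\le M_j$. Thus (2.3) applies to these variables.

Give step $k$ the *duration* $\tau_k=\varepsilon h_k/\omega$. For $S\subseteq\{k_0+1,\dots,N\}$, write $\int_Sy=\sum_{k\in S}\tau_ky^k$ and $|S|=\int_S1$. An integral without a subscript is over all these steps, and $T=\int1$.

The *depth* of a variable $x$ at level $j$ is $\xi=1/(\omega\delta^{2j}x)$. By (A.4), $x\xi\le\delta^2$, so

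$$\xi\ge\delta\quad\Longrightarrow\quad x\le\delta . \tag{A.6}$$

At levels $j\ge1$ we have $\xi^k-\xi^{k-1}=\theta\tau_k(r^k+\varphi^k)$. By (A.4), these depths are at most $\delta^2+B(4M+1)\delta^2\le\delta$ at index $k_0$.

The timer has depth 1 at $k_0$ and satisfies

$$\xi^k-\xi^{k-1}=\theta\tau_k\,(x^k-1+e^k), \tag{A.7}$$

with $x=z$ and $\int|e|\le\delta(T+1)$. At index $N$ the timer and the guard exceed $1/4$, so their depths are below $\delta$.

**Step 2: the total duration.** Suppose that a variable satisfies (A.7) on a run $S$ of consecutive steps. Let $\xi_*\le\delta^2$ be its depth at $x=1$. Since $\xi^k-\xi_*$ has the sign of $1-x^k$, summation gives

$$|\xi^{\rm end}-\xi_*|+\frac1B\int_S|x-1|\le|\xi^{\rm start}-\xi_*|+B\int_S|e| . \tag{A.8}$$

For the timer this yields $\int|z-1|\le B+B^2\delta(T+1)$. The guard satisfies (A.7) with $e=2(1-z)$, so $\int|x_{1,0}-1|\le B\delta+2B^2\int|z-1|$. By the definition of $N$, these two integrals sum to at least $T/2$. Hence $T\le7B^3$, and in particular $T+1\le K$.

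**Step 3: one variable on one block.** Suppose that

$$\xi^k-\xi^{k-1}=\theta\tau_k\big(x^k+\rho-(1+\rho)\chi^k+e^k\big),\qquad\int|e|\le E, \tag{A.9}$$

where $\chi^k\in\{0,1\}$, $0<\rho\le1$, and $E\ge K\delta$. A maximal run with $\chi=0$ is an *off block*, and one with $\chi=1$ is an *on block*. Put $E'=3B^2ME/\rho$.

*(Off) On an off block $O$ we have $\int_Ox\le E'$. If the initial depth is at most $3BE$ and $\rho|O|\ge KE'$, then the final depth lies in $[\rho|O|/(2B),\,2B\rho|O|]$.*

After elapsed time $\tau$ in the block, the depth is at least $\rho\tau/B-BE$. By (A.6), $x\le\delta$ once $\tau\ge2B^2E/\rho$. Hence $\int_Ox\le2B^2ME/\rho+\delta T\le E'$. The final depth lies between $\rho|O|/B-BE$ and $B\rho|O|+5BE'$, which proves (Off).

*(On) Let an on block $I$ begin with depth in $[c/(2B),2Bc]$, where $c\ge KE$. Let $W$ be its maximal initial run on which $\xi\ge\delta$. Then $|W|\le Ac$. If $W\ne I$, then $|W|\ge c/A$, the final depth is at most $3BE$, and*

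$$\int_Wx+\int_{I\setminus W}|x-1|\le3B^2E .$$

On $W$ we have $x\le\delta$. Therefore $0<2Bc-|W|/(2B)+BE$, which gives $|W|\le Ac$. If $W\ne I$, the depth just before the first step of $I\setminus W$ is at most $B\delta$. Thus $B\delta\ge c/(2B)-B|W|-BE$, which gives $|W|\ge c/A$. The remaining assertions follow from $\int_Wx\le\delta T$ and from (A.8) on $I\setminus W$.

**Step 4: the induction hypothesis.** Define

$$\gamma_j=K^{3-4j},\qquad\lambda_1=1/K,\qquad\lambda_{j+1}=\rho_{j,1}\lambda_j,\qquad E_j=K^{8mj+1}\delta .$$

Then $\rho_{j,1}=\gamma_{j+1}$, $\rho_{j,4}=\gamma_j/K$, and $\lambda_{m+1}\ge K^{-6m^2}$. For $1\le j\le m$, $E=E_j$, and any parameter $\rho$ at level $j$, the definitions give

$$2^{m+3}E'\le E_{j+1}/3,\qquad KE_{j+1}\le\lambda_{m+1}\le\rho\lambda_j . \tag{A.10}$$

We claim that for $j=1,\dots,m+1$ there is a zero-one sequence $\chi_j$ with consecutive blocks

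$$O_1,I_1,\dots,O_p,I_p,O_{p+1},\qquad p=2^{j-1},$$

of which only the last may be empty, such that:

1. $|O_\nu|\ge\lambda_j$ and $|I_\nu|\ge\gamma_j|O_\nu|$ for $\nu\le p$;
2. $|O_{\nu+1}|\ge|I_\nu|$ for $\nu<p$;
3. $\int|\sigma_j-\chi_j|\le E_j/3$.

By (A.2), property 3 implies that every variable at level $j$ satisfies (A.9) with $\chi=\chi_j$ and $E=E_j$.

For $j=1$, apply (On) to the timer with $\chi\equiv1$, $c=1$, and $E=K\delta$. Its final depth is below $\delta$, so $W$ is not the whole run. Let $O_1=W$ and let $I_1$ be the remainder. Then $|O_1|\ge1/A$, and property 3 holds. Next apply (Off) and (On) to the guard. Its final depth is also below $\delta$, so $|I_1|\ge|O_1|/A\ge\gamma_1|O_1|$.

**Step 5: doubling.** Assume the claim for some $j\le m$. Apply (Off) and (On) alternately to $x_{j,i}$, $1\le i\le4$, taking $c=\rho_{j,i}|O_\nu|$ on $I_\nu$. The size hypotheses follow from (A.10).

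Let $W_i$ be the initial run in $I_\nu$, and put $t_i=|W_i|$. Since $A\rho_{j,i}<\gamma_j$, we have $W_i\ne I_\nu$. So the variable enters the next off block with depth at most $3BE_j$, and the alternation can continue. We obtain

$$\rho_{j,i}|O_\nu|/A\le t_i\le A\rho_{j,i}|O_\nu|,\qquad t_{i+1}\ge2t_i .$$

Let $\chi_{j+1}$ be the alternating sum of the indicators of the four sets $\bigcup_\nu(I_\nu\setminus W_i)$. Within each $I_\nu$, it equals one exactly on $W_2\setminus W_1$ and $W_4\setminus W_3$. The number of on blocks has doubled.

On each of at most $2^{m+1}$ old blocks, each of the four variables differs from its indicator by at most $E'$ in integral. Thus (A.10) gives property 3.

The new off block before $W_2\setminus W_1$ consists of $O_\nu$, $W_1$, and, if $\nu>1$, part of $I_{\nu-1}$. Its duration lies in $[\,|O_\nu|,\,3|O_\nu|\,]$, and

$$t_2-t_1\ge t_2/2\ge A\rho_{j,1}|O_\nu|\ge3\gamma_{j+1}|O_\nu| .$$

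The off block $W_3\setminus W_2$ has duration $t_3-t_2\ge t_2\ge\lambda_{j+1}$. The on block after it has duration $t_4-t_3\ge t_3$. This proves property 1.

For property 2, note that $t_3-t_2\ge t_2-t_1$. If $\nu<p$, the off block after $W_4\setminus W_3$ contains $O_{\nu+1}$, which is at least as long as $I_\nu$. This completes the induction.

The sequence $\chi_{m+1}$ has $2^m$ nonempty on blocks, so $N-k_0\ge2^m$. □

*Proof of Theorem 1(b).* Take $f=q$. Start with $z=\delta^{2m+2}$ and all other variables at their midpoints. By (2.2) and (A.2), $z\le2$ throughout. Lemma 6 therefore applies with $k_0=0$, $\varepsilon=1$, and $\pi_k=0$.

Map the box to the unit cube. The intervals of the timer and the guard have length at most 200. By (A.3), a point within $10^{-3}$ of the solution has both of these variables within $1/2$ of one. By Lemma 6, this cannot occur for $k\le2^m$. □

## Appendix B. Starting from the center

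We now prove Theorem 1(a). Constants in $O(\cdot)$ depend only on $\beta_0$ and $\beta_1$, and $m$ is sufficiently large. For an integer constant $c_1$ chosen below, put

$$\zeta=\delta^{2m+3},\qquad J=2c_1m^3,\qquad P=J^5 .$$

Any fixed power of $J$, multiplied by $2^m$, is $o(1/\delta)$. For $1\le i\le J$ define

$$s_i=1+i/J,\qquad\ell_i(a)=s_ia-\tfrac12s_i^2=\tfrac12a^2-\tfrac12(a-s_i)^2 .$$

Introduce the variables

$$a\in[-38,22],\qquad b_1,\dots,b_P\in[-30,30],\qquad z_i\in[0,-2\ell_i(-8)] .$$

The upper bounds of the $z_i$ lie in $[17,36]$. The variable $z_J\in[0,36]$ is identified with the timer $z$. With $b$ denoting the mean of the $b_p$, let $f=f_0+\zeta^3q$, where

$$f_0=\tfrac12(a-2)^2+\tfrac12\sum_{p}(b_p-b)^2+\tfrac12\zeta^{-8}\sum_{i}\big(z_i-b+\ell_i(a)\big)^2 . \tag{B.1}$$

This quadratic is strictly convex and has the size stated in Theorem 1(a). Its zero is infeasible.

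The function $f_0$ vanishes at the feasible point $a=2$, $b_p=3$, $z_i=3-\ell_i(2)$, where $z_J=1$. Hence $f^*\le2m\zeta^3\delta^4$. At the solution, $a$, $z_J$, and $x_{1,0}$ are therefore within $0.01$ of $2$, $1$, and $1$.

Suppose, for a contradiction, that some iterate $\bar k\le2^m$ is within $10^{-3}$ of the solution after the box is mapped to the unit cube. At that iterate,

$$|a-2|\le0.07,\qquad|z_J-1|\le0.05,\qquad|x_{1,0}-1|\le0.21 . \tag{B.2}$$

We consider only indices up to $\bar k$ and verify the hypotheses of Lemma 6.

**Step 1: basic identities.** At the center, $a=-8$, $b=0$, and $f\le51$. By symmetry and the uniqueness of each step, all $b_p$ remain equal to $b$. Since $f$ is nonincreasing, every iterate satisfies

$$|a-2|\le10.1,\qquad z_i=b-\ell_i(a)+O(\zeta^4). \tag{B.3}$$

Write $\Delta$ for the change in one step. Let $d_a,d_b,d_i$ be the distances to the nearest bounds before the step. Let $q_z=O(1)$ be the value of $\partial q/\partial z$ after it. Summing (2.2) along the two directions that preserve the last two terms of (B.1) gives

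$$\frac{P\Delta b}{d_b^2}+\sum_i\frac{\Delta z_i}{d_i^2}=-h\zeta^3q_z, \tag{B.4}$$

$$\frac{\Delta a}{d_a^2}-\sum_i\frac{s_i\Delta z_i}{d_i^2}=h\,(2-a^++2\zeta^3q_z). \tag{B.5}$$

We always have $d_a\ge9$. Call an iterate *regular* if $d_b\ge1$ and every $z_i$ is at least one below its upper bound. By (B.3), an iterate is regular if $|b|\le1$ or if $\min_iz_i\le1$.

Put $Q=\sum_i1/z_i$ and $w_i=\Delta z_i/z_i$. For a step from a regular iterate, (3.1) and (B.4) give

$$\Delta Q=\frac{P\Delta b}{d_b^2}+h\zeta^3q_z+\sum_{\rm lower}\frac{w_i^2}{z_i^+}+O\Big(\sum_{\rm upper}|\Delta z_i|\Big). \tag{B.6}$$

The two sums run over the $z_i$ in the lower and upper halves of their intervals.

**Step 2: reaching the polygon.** Let $k_1$ be the first index with $Q^{k_1}>1/\zeta$ or $a^{k_1+1}>7/4$. By (B.2), $k_1<\bar k$. We show by induction that, through index $k_1$, the iterates are regular, every step has $\Delta a,\Delta b\ge-\zeta$, and

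$$b\ge\tfrac14\quad\Longrightarrow\quad Q\ge P/4000\ \text{ and }\ \min_iz_i=O(J^{-4}). \tag{B.7}$$

Consider a step $k\le k_1$ from a regular iterate. Here $\sum_i1/d_i\le Q+J=O(1/\zeta)$, so (B.5) gives $h=O(1/\zeta)$. Substitute $\Delta z_i=\Delta b-s_i\Delta a+O(\zeta^4)$ into (B.4) and (B.5). The result is

$$\begin{pmatrix}d_a^{-2}+\sum s_i^2d_i^{-2}&-\sum s_id_i^{-2}\\[2pt]-\sum s_id_i^{-2}&Pd_b^{-2}+\sum d_i^{-2}\end{pmatrix}\begin{pmatrix}\Delta a\\ \Delta b\end{pmatrix}=\begin{pmatrix}h(2-a^+)\\0\end{pmatrix}+O(\zeta^2).$$

The matrix is at least $I/900$ and has negative off-diagonal entries. Its inverse is therefore nonnegative and has norm at most 900. Thus $\Delta a,\Delta b\ge-\zeta$.

It follows that $b^k\ge-1$, and that $a$ and $b$ have total variation $O(1)$ so far. Summing (B.6) gives $Q^k\ge Pb^k/900-O(J)$. This proves (B.7). Either $|b^k|\le1$ or $\min_iz_i^k\le1$, so iterate $k$ is regular.

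**Step 3: the corners.** We claim that $Q^{k_1}>1/\zeta$. If not, then $a^{k_1+1}>7/4$, and positivity of the $z_i$ gives $b^{k_1+1}\ge49/32-o(1)$. Every step has $|\Delta b|\le30/\sqrt P$, so $b^{k_1}\ge3/2$. By (B.7) and (B.3), some $\ell_i(a^{k_1})$ is at least $3/2-o(1)$. Hence $a^{k_1}\ge1.7$.

Put $a_i=(s_i+s_{i+1})/2$. By (B.3),

$$z_i-z_{i+1}=(a-a_i)/J+O(\zeta^4). \tag{B.8}$$

For each $i\le J/2$ there is therefore a first step, no later than $k_1$, with $z_i<z_{i+1}$ and $z_i^+\ge z_{i+1}^+$. We call it *crossing $i$*.

After this step $a^+\ge1$, so $b^+\ge1/4$. The smallest slack $z_j^+$ is then $O(J^{-4})$, and (B.8) shows that $j\ge i$. Before the step, (B.8) gives $z_i<z_{i+1}<\dots<z_J$. The bound on successive ratios now yields

$$z_i\le z_j\le Bz_j^+=O(J^{-4}),\qquad z_{i+1}\le B^2z_i .$$

By (B.8), both $a$ and $a^+$ equal $a_i+O(J^{-3})$. In particular, the crossings are distinct steps. Every slack other than $z_i$ and $z_{i+1}$ lies in $[1/(2J^2),1]$. Hence $Q\le3/z_i$.

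The changes in $a$, $b$, and all slacks are $O(J^{-3})$. The variables other than $z_i$ and $z_{i+1}$ contribute to the squared scaled length of the step as follows:

- The variables $a$ and $b_p$ contribute $O(PJ^{-6})=O(1/J)$.
- The other slacks contribute $O(J\cdot J^4\cdot J^{-6})=O(1/J)$.
- The counter variables $x_{j,i}$ contribute $o(1)$. Indeed, $h=O(1/\zeta)$ and their gradients are $O(\zeta^3)$, so by (2.2) each scaled change is $O(M\zeta^2)$.

The total is at least $\beta_0^2$, so $w_i^2+w_{i+1}^2\ge3\beta_0^2/4$. Since $z_{i+1}^+\le z_i^+\le2z_i$,

$$\frac{w_i^2}{z_i^+}+\frac{w_{i+1}^2}{z_{i+1}^+}\ge\frac{3\beta_0^2}{8z_i}\ge\frac{\beta_0^2}8\,Q .$$

From the start of the first crossing through index $k_1$ we have $a\ge0.9$. Thus (B.7) applies, all slacks are at most one, and the last term of (B.6) is absent. Every step in this range multiplies $Q$ by at least $1-O(\zeta)$. Every crossing multiplies it by at least $1+\beta_0^2/8-O(\zeta)$. Therefore

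$$Q^{k_1}\ge(1+\beta_0^2/8)^{c_1m^3}.$$

Since $\log(1/\zeta)=O(m^3)$, this exceeds $1/\zeta$ for a suitable constant $c_1$. The claim follows.

**Step 4: $Q$ stays large.** Consider a step from a regular iterate that ends with $f>\delta^2$. At its end $f_0\ge\delta^2/2$. The function $f_0$ is convex and has a feasible zero, and its variables have intervals of length at most 60. Hence (2.2) gives

$$h\,f_0(x^+)\le O(Q+P)+O(h\zeta^3),$$

and so

$$h=O\big((Q+P)/\delta^2\big). \tag{B.9}$$

If also $Q\ge1/(2\zeta)$, then (B.6) gives

$$\Delta Q\ge-O(P)-O(\zeta^3\delta^{-2})\,Q\ge-2^{-m-1}Q .$$

By induction from $k_1$, as long as $f>\delta^2$, the value of $Q$ remains at least half of each of its earlier values. In particular $Q\ge1/(2\zeta)$, and the iterates are regular.

At index $\bar k$, (B.2) and (B.3) show that all slacks exceed $1/2$. So there is a first index $k_0+1\le\bar k$ with $f\le\delta^2$. Since $a^{k_1}\le7/4$, we have $k_0\ge k_1$.

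**Step 5: the timer.** For $k>k_0$ we have $a^k=2+O(\delta)$. Hence

$$b=z_J+2+O(\delta),\qquad z_i=z_J+\tfrac12(2-s_i)^2+O(\delta). \tag{B.10}$$

Together with the ratio bound, this gives $z_i\ge1/(6J^2)$ for $i<J$ at every index $k\ge k_0$. Consequently

$$\omega=1/z_J^{k_0}\ge Q^{k_0}/2\ge1/(4\zeta)\ge\delta^{-2m-2}.$$

By (B.9) and Step 4,

$$\zeta^3\sum_{k\le k_0}h_k=O(2^m\zeta^3\delta^{-2})\,\omega\le\delta^2\omega .$$

This is (A.4) with $\varepsilon=\zeta^3$.

To verify (A.5), note first that $z_J^{k_0+1}<1$. If a later step ends with $z_J\ge2$, then $q_z>0$. By (B.4), one of $\Delta b,\Delta z_1,\dots,\Delta z_J$ is then negative. By (B.10), these changes agree up to $O(\delta)$, so $\Delta z_J\le O(\delta)$. Hence $z_J\le2+O(2^m\delta)\le3$ through index $\bar k$.

All iterates from $k_0$ on are therefore regular and have $d_J=z_J$. Equation (B.4) becomes (A.5) with $|\pi_k|\le P+6J^3$. The sum of these terms is at most $2^{m+1}P\le\delta\omega$.

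By (B.2), the index $N+1$ of Lemma 6 is at most $\bar k\le2^m$. The lemma gives $N\ge2^m$, a contradiction. This proves Theorem 1(a). □

## References

[1] M. A. Branch, T. F. Coleman, and Y. Li, *A subspace, interior, and conjugate gradient method for large-scale bound-constrained minimization problems*, SIAM J. Sci. Comput., 21 (1999), pp. 1–23.

[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] T. F. Coleman and Y. Li, *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*, Math. Programming, 67 (1994), pp. 189–224.

[4] T. F. Coleman and Y. Li, *A reflective Newton method for minimizing a quadratic function subject to bounds on some of the variables*, SIAM J. Optim., 6 (1996), pp. 1040–1058.

[5] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Dokl. Akad. Nauk SSSR, 174 (1967), pp. 747–748.

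[6] J. Sun, *A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions*, Math. Programming, 60 (1993), pp. 69–79.

[7] R. D. C. Monteiro and T. Tsuchiya, *Global convergence of the affine scaling algorithm for convex quadratic programming*, SIAM J. Optim., 8 (1998), pp. 26–58.

[8] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[9] N. Megiddo and M. Shub, *Boundary behavior of interior point algorithms in linear programming*, Math. Oper. Res., 14 (1989), pp. 97–146.

[10] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, New York, 1972, pp. 159–175.

[11] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7 (1997), pp. 34–46.

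[12] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[13] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15 (1990), pp. 191–214.

[14] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

[15] M. O'Neill and S. J. Wright, *A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees*, IMA J. Numer. Anal., 41 (2021), pp. 84–121.

[16] Y. Pei, Y. Lin, M. S. Louzeiro, and D. Zhu, *A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints*, arXiv:2603.05022, 2026.

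[17] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. STOC 2024; arXiv:2311.13738.

[18] D. A. Bayer and J. C. Lagarias, *The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories*, Trans. Amer. Math. Soc., 314 (1989), pp. 527–581.

[19] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.
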